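# DB-Learner: Bounding Heterogeneous Causal Effects Under Hidden Confounding at the Unconfounded Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The error of a good meta-learner for the conditional average treatment effect (CATE) is governed by the complexity of the effect. Under hidden confounding, existing guarantees depend instead on the complexity of the sharp bounds, which can be as complicated as the propensity score even when the effect is zero. We show that the original guarantee can be recovered. Our DB-Learner returns one band that covers every CATE function compatible with the data, up to an $L_2$ error governed by that function's own complexity. Up to second-order nuisance errors, its average width matches that of the sharp bounds at the root-$n$ rate. No smoothness or other structure is imposed on the bounds. It follows that, for **every** class of CATE functions, the oracle minimax risk of bounding the CATE under hidden confounding is at most of order $\sqrt{\log n}$ times the risk of estimating it without confounding. This factor is necessary for linear effects and absent for Hölder classes. We also determine the limits of the result. Coverage in any $L_p$ with $p>2$ has a polynomial cost, which we find exactly for linear effects. Sharpness for each individual is impossible, and a polynomial-time learner for linear effects would learn DNF formulas.

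## 1 Introduction

Decisions about whom to treat are often based on observational records. In such data, the rule that assigned treatment and the baseline outcome may be very complicated while the effect of treatment is simple. Meta-learners such as the R-Learner (Nie & Wager, 2021) and the DR-Learner (Kennedy, 2023) exploit this. When all confounders are measured, they learn the conditional average treatment effect (CATE) at a rate set by the CATE itself.

When some confounders are hidden, the data determine only an interval $[\tau^-(x),\tau^+(x)]$ for the CATE. Oprescu et al. (2023) set the goal of learning such bounds as fast as the CATE can be learned without confounding. Their B-Learner meets this goal when the bounds $\tau^\pm$ lie in a simple class. However, a simple CATE does not imply simple bounds: $\tau^+$ can be an affine function of the propensity score when the CATE is zero. If the regression class does not contain $\tau^+$, the remaining guarantee for a general class is validity on average, which allows the bound to be wrong for a fixed share of the population.

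In this work we ask whether simplicity of the *true CATE* is enough. There are two natural targets, and neither can be learned under that assumption alone. One is $\tau^+$. The other is the upper envelope of the simple functions compatible with the data. We show that one can nevertheless learn a function that has the same mean as $\tau^+$ and approximately dominates every simple function below $\tau^+$. The learner never needs to find out which functions those are.

Our method, the DB-Learner ("defensive bound learner"), keeps the pseudo-outcome of the B-Learner and replaces its regression step. Theorem 1 is a finite-sample oracle inequality that holds for all compatible CATEs at once. Theorem 2 deduces that, for every class of effects, hidden confounding costs at most a factor of $\sqrt{\log n}$ in oracle minimax risk. Theorems 3–5 show that this factor, the norm, the use of average width and the lack of a general efficient algorithm are each unavoidable, the last under a standard hardness assumption.

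**Related work.** We use the marginal sensitivity model of Tan (2006), whose sharp bounds are due to Dorn & Guo (2023) and Dorn et al. (2021). CATE bounds in this and related models are estimated by Kallus et al. (2019), Yadlowsky et al. (2022), Oprescu et al. (2023) and Frauen et al. (2024). To our knowledge, the available rates all require regularity of the bounds or of the observed outcome distribution. Minimax CATE rates without confounding are studied by Kennedy et al. (2024) and Liu & Neykov (2026).

Restricting the CATE to a class gives a conditional moment inequality model (Andrews & Shi, 2013; Chernozhukov et al., 2013). Rates in that literature require regularity of the conditional moments. The rate $(\log n/n)^{2/(4+d)}$, which is the endpoint $p=\infty$ of Theorem 3, appears in Armstrong (2014) for estimating an identified set from twice differentiable moments. Measuring coverage across the covariate distribution goes back to Wahba (1983); see also Cai et al. (2014).

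Our second stage is an instance of defensive forecasting (Vovk et al., 2005), with experts who may react to the forecast (Chernov et al., 2010). Recent accounts and uses include Perdomo & Recht (2025) and Noarov & Roth (2026). Our subgroup guarantee is a form of multiaccuracy (Hébert-Johnson et al., 2018). The forecasting principle is theirs. Our contribution is its use with one-sided tests to cover an identified set, and the minimax theory that results.

## 2 Background and setup

We observe independent copies of $Z=(X,A,Y)\sim P$, with binary treatment $A$ and outcome $Y=Y(A)\in[-1,1]$. The CATE is $\tau(x)=\mathbb E[Y(1)-Y(0)\mid X=x]$. Write $e^*(x)=P(A=1\mid X=x)$ and $\mu_a(x)=\mathbb E[Y\mid X=x,A=a]$.

**Assumption 1** (Marginal sensitivity model). For some unobserved $U$, we have $A\perp (Y(0),Y(1))\mid X,U$. The odds of treatment given $(X,U)$ are within a factor $\Lambda\ge1$ of the odds given $X$.

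**Notation.** Let $\alpha=\Lambda/(\Lambda+1)$ and $a_+=\max(a,0)$. The norm $\|\cdot\|_p$ is that of $L_p(P_X)$, and $\|\cdot\|=\|\cdot\|_2$. For a function $h$, possibly estimated, $Ph=\int h\,dP_X$. Unless stated otherwise, constants in $\lesssim$ depend only on $\Lambda$ and the constants of Assumption 2. Function classes are assumed pointwise separable. We treat upper bounds here and lower bounds in Appendix A.

### 2.1 Properties of bound estimates

Let $\tau^\pm(x)$ be the largest and smallest values of the CATE allowed by $P$ and Assumption 1. The *compatible* CATE functions are
$$\mathcal I(P)=\{f:\tau^-\le f\le\tau^+\ \text{almost surely}\}.$$
Each is realized by mixing the two extremal full-data distributions with a weight depending on $x$, and adding the mixture label to $U$.

**Definition 1.** For a class $\mathcal F$ of effects, the *violation* and the *excess width* of a candidate upper bound $b$ are
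$$V_p(b)=\sup_{f\in\mathcal F\cap\mathcal I(P)}\|(f-b)_+\|_p,\qquad W(b)=\big(P(b-\tau^+)\big)_+ .$$

**Valid estimates.** A small $V_2$ means that every compatible effect in $\mathcal F$ is nearly covered for nearly everyone. Slack for one individual cannot offset a violation for another. By Markov's inequality, $b+s$ covers any such effect for all but a fraction $V_2(b)^2/s^2$ of the population.

**Sharp estimates.** A small $W$ means that this coverage was not obtained by widening the band. On average, $b$ is no more conservative than $\tau^+$.

### 2.2 Identification and estimation of sharp bounds

Let $q_+^*(x)$ be the $\alpha$-quantile of $Y$ given $X=x,A=1$. Let $q_-^*(x)$ be the $(1-\alpha)$-quantile given $X=x,A=0$. Define
$$R_\pm(y,q)=q+\Lambda^{\pm\operatorname{sign}(y-q)}(y-q),$$
$$\rho_+(x;q)=\mathbb E[R_+(Y,q(x))\mid X=x,A=1],\qquad \rho_-(x;q)=\mathbb E[R_-(Y,q(x))\mid X=x,A=0].$$

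**Result 1** (Dorn et al., 2021; Dorn & Guo, 2023). The quantile $q_+^*$ minimizes $\rho_+(x;\cdot)$, the quantile $q_-^*$ maximizes $\rho_-(x;\cdot)$, and
$$\tau^+=\big[e^*\mu_1+(1-e^*)\rho_+(\cdot;q_+^*)\big]-\big[(1-e^*)\mu_0+e^*\rho_-(\cdot;q_-^*)\big].$$
The brackets are the sharp upper bound on $\mathbb E[Y(1)\mid X]$ and the sharp lower bound on $\mathbb E[Y(0)\mid X]$.

Two examples with $\Lambda>1$ show why regression on $\tau^+$ cannot exploit a simple CATE. Throughout, put $w=(1-1/\Lambda)/8$.

**Example 1.** Let $Y(0)=0$, and let $Y(1)$ be a fair sign independent of $(X,A)$. Then $\tau=0$, but $\tau^+=(1-1/\Lambda)(1-e^*)$. Estimating the bound is exactly as hard as estimating the propensity score.

**Example 2.** Let $X$ be uniform on $[0,1]$. Lemma 3 gives a distribution with $\tau^+(x)=wx^2$ that is compatible with $\tau=0$. A B-Learner with oracle nuisances and a linear second stage converges to the projection $w(x-1/6)$. Its class contains the true CATE, yet it declares the treatment harmful for one sixth of the population.

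## 3 DB-Learner: Defensive Regression for CATE Bounds

The first stage is that of the B-Learner.

**Definition 2** (Pseudo-outcome; Oprescu et al., 2023). Given estimates $\hat e,\hat q_\pm,\hat\rho_\pm$, evaluated at $X$, let
$$
\begin{aligned}
\phi(Z)={}&AY+(1-A)\hat\rho_++\frac{(1-\hat e)A}{\hat e}\big(R_+(Y,\hat q_+)-\hat\rho_+\big)\\
&-(1-A)Y-A\hat\rho_--\frac{\hat e(1-A)}{1-\hat e}\big(R_-(Y,\hat q_-)-\hat\rho_-\big).
\end{aligned}
$$

**Assumption 2** (Boundedness). The nuisance estimates come from an independent sample and are bounded, and $\hat e$ is bounded away from $0$ and $1$. Hence $|\phi|\le M$ for a known $M\ge2$.

The second stage uses a countable *dictionary* $\mathcal D$ of functions bounded by $M$. Each has a complexity $\ell(f)\ge1$, with $\sum_f e^{-\ell(f)}\le1$. The dictionary may contain candidate effects from many models, together with indicators of subgroups.

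**Algorithm 1** (The DB-Learner)

1. Compute $\phi_i=\phi(Z_i)$ for $i\le n$. Divide these values and all dictionary functions by $M$.
2. For each $f\in\mathcal D$, put $\eta_f=\frac1{16}\min\{1,\sqrt{\ell(f)/n}\}$ and form four *tests* $c(x,u)$:
$$\tfrac1{16}(f(x)-u)_+,\qquad-\tfrac1{16}(u-f(x))_+,\qquad\eta_ff(x),\qquad-\eta_ff(x).$$
Give each the weight $\pi_1(c)=e^{-\ell(f)}/4$.
3. For $i=1,\dots,n$, let $S_i(x,u)=\sum_c\pi_i(c)\,c(x,u)$ and set
$$b_i(x)=\sup\{u\in[-1,1]:S_i(x,u)\ge0\},\qquad\text{where }\sup\emptyset=-1,$$
$$\pi_{i+1}(c)=\pi_i(c)\big[1+c(X_i,b_i(X_i))\,(\phi_i-b_i(X_i))\big].$$
4. Output $\hat\tau^+=\frac Mn\sum_{i=1}^nb_i$.

Each test is a bet on the next residual, and its weight is its wealth. Suppose $f\le\tau^+$ and the pseudo-outcome is unbiased. Wherever the current bound falls short of $f$, the expected residual is at least the shortfall. The first test therefore earns in proportion to the squared shortfall. Step 3 chooses $b_i$ so that total wealth never grows, so such shortfalls cannot persist. This reasoning never requires $\tau^+$ to be close to a dictionary element.

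## 4 Theoretical properties of the DB-Learner

Proofs are collected in Appendix C.

### 4.1 Pseudo-outcome properties

We condition on the first-stage sample. The following decomposition appears in the proof of Theorem 1 of Oprescu et al. (2023).

**Lemma 1.** We have $\mathbb E[\phi\mid X]=\tau^++B+\Delta$, where $\Delta\ge0$ and
$$|B|\lesssim|\hat e-e^*|\,\big(|\hat\rho_+-\rho_+(\cdot;\hat q_+)|+|\hat\rho_--\rho_-(\cdot;\hat q_-)|\big).$$
If $\hat q_\pm=q_\pm^*$, then $\Delta=0$. If the conditional outcome densities are at most $L$, then $\Delta\lesssim L\sum_\pm(\hat q_\pm-q_\pm^*)^2$.

### 4.2 Covering every compatible CATE

**Theorem 1** (Oracle inequality). Suppose Assumption 2 holds and let $t>0$. With probability at least $1-e^{-t}$, the following hold simultaneously for all $f\in\mathcal D$.

**(a) Validity.** For every $\tau\in\mathcal I(P)$,
$$\|(\tau-\hat\tau^+)_+\|\le3\|\tau-f\|+13M\sqrt{\frac{\ell(f)+t}{n}}+2\|B\|.$$

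**(b) Sharpness on subgroups.**
$$\big|P[f\,(\hat\tau^+-\tau^+)]\big|\le81M^2\,\frac{\ell(f)+t}{\sqrt{n\,\ell(f)}}+P\big[|f|\,(|B|+\Delta)\big].$$

**(c) Sharpness when the bound is simple.**
$$\|\hat\tau^+-\tau^+\|\le3\|\tau^+-f\|+18M\sqrt{\frac{\ell(f)+t}{n}}+2\|B+\Delta\|.$$

**Second-stage validity.** Part (a) has the form of the usual model selection inequality for a doubly robust learner of $\tau$. It holds although $\tau$ is not identified, and for all compatible $\tau$ at once. It involves neither the complexity of $\tau^+$ nor the quantile term $\Delta$.

**Second-stage sharpness.** With $f=1$, part (b) gives sharp average width at the root-$n$ rate. With $f$ an indicator, it shows that averaging $\hat\tau^+$ over a subgroup reproduces the sharp bound on that subgroup's average effect. Part (c) retains the B-Learner's type of guarantee when the bound is simple.

To state rates, let $H(\epsilon)$ be the supremum, over finitely supported distributions $Q$, of the logarithm of the $\epsilon$-packing number of $\mathcal F$ in $L_2(Q)$. Define
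$$\epsilon_n(\mathcal F)=\inf\{\epsilon\ge n^{-1/2}:H(\epsilon)\le n\epsilon^2\}.$$

**Corollary 1** (Quasi-oracle rates). Let $\mathcal F$ be any class bounded by $2$. With a dictionary built from half of the covariates,
$$\mathbb E\,V_2(\hat\tau^+)\lesssim\epsilon_n(\mathcal F)+\|B\|,\qquad\mathbb E\,W(\hat\tau^+)\lesssim n^{-1/2}+\|B\|_1+\|\Delta\|_1 .$$

For instance, let the CATE be $\gamma$-smooth in $d$ dimensions and let the outcome densities be bounded. Suppose the errors in Lemma 1 have the $s$-smooth rate $n^{-s/(2s+d)}$ in $L_4$. Then
$$V_2+W=O_p\big(n^{-\gamma/(2\gamma+d)}+n^{-2s/(2s+d)}\big).$$
By Example 1, no estimator of $\tau^+$ itself can beat $n^{-s/(2s+d)}$ over $s$-smooth propensity scores, however large $\gamma$ is.

### 4.3 The price of hidden confounding

We now isolate the second stage. The learner is given $e^*\in[1/4,3/4]$ and $q_\pm^*$, but not $\rho_\pm$ or $P_X$. Define
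$$\mathcal R_{n,p}(\mathcal F,\Lambda)=\inf_{\hat b}\ \sup_{P:\ \mathcal F\cap\mathcal I(P)\ne\emptyset}\mathbb E\big[V_p(\hat b)+W(\hat b)\big].$$
The benchmark is the minimax risk of CATE estimation without confounding, given the same information:
$$\mathcal R_n^0(\mathcal F)=\inf_{\hat\tau}\ \sup_{P:\ \mu_1-\mu_0\in\mathcal F}\mathbb E\,\|\hat\tau-(\mu_1-\mu_0)\|.$$
We take effects in $[-1/8,1/8]$, which keeps them away from the edge of the outcome range.

**Theorem 2** (Bounds can be learned at the unconfounded rate). Let $\Lambda\ge1$ and $n\ge2$.

**(a)** For every class $\mathcal F$ of functions into $[-1/8,1/8]$,
$$\mathcal R_{n,2}(\mathcal F,\Lambda)\le C_\Lambda\sqrt{\log n}\,\big(\mathcal R_n^0(\mathcal F)+n^{-1/2}\big),$$
where $C_\Lambda$ depends only on $\Lambda$.

**(b)** If $\mathcal F$ is convex, the same inequality holds with the two risks exchanged.

**(c)** If $\mathcal F$ is a $\gamma$-Hölder ball on $[0,1]^d$, then both risks are of exact order $n^{-\gamma/(2\gamma+d)}$. This holds for all $\gamma>0$, with constants that also depend on the ball.

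The DB-Learner attains the upper bounds on $\mathcal R_{n,2}$. Part (a) requires no convexity or entropy condition, so it covers sparse models, trees and neural networks.

## 5 Limits of the guarantee

Let $\mathcal L_d$ be the class of affine functions on $[0,1]^d$ bounded by $1/8$.

**Theorem 3** (Exact rates for linear effects). Fix $d\ge1$, $p\in[2,\infty]$ and $\Lambda>1$. As $n\to\infty$,
$$\mathcal R_{n,p}(\mathcal L_d,\Lambda)\asymp\Big(\frac{\log n}{n}\Big)^{\theta_p},\qquad\theta_p=\frac{2p-2+d}{4p-4+dp},\qquad\theta_\infty=\frac2{4+d}.$$
In contrast, $\mathcal R_n^0(\mathcal L_d)\lesssim n^{-1/2}$ and $\mathcal R_{n,p}(\mathcal L_d,1)\lesssim\sqrt{\log n/n}$. Constants may depend on $d,p,\Lambda$.

Since $\theta_2=1/2$, the factor $\sqrt{\log n}$ in Theorem 2(a) is necessary. Since $\theta_p<1/2$ for $p>2$, that theorem fails for every stronger $L_p$ norm. In particular, any amount of hidden confounding makes uniform coverage of a linear CATE subject to the curse of dimensionality.

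One might also want sharpness for each individual, or sharpness relative to the envelope $\tau^+_{\mathcal F}=\sup\{f:f\in\mathcal F\cap\mathcal I(P)\}$. Neither can be achieved uniformly.

**Theorem 4** (Stronger sharpness is impossible). Let $\Lambda>1$, let $X\in[0,1]$, and let $\mathcal F$ be the constants in $[-1/8,1/8]$. For every $n$ and every learner in the setting of Section 4.3,
$$\sup_P\mathbb E\big[V_1(\hat b)+\|(\hat b-\tau^+)_+\|_1\big]\ge\frac w8,\qquad\sup_P\mathbb E\big[V_1(\hat b)+\big(P(\hat b-\tau^+_{\mathcal F})\big)_+\big]\ge\frac w8 .$$

Finally, we consider computation. Appendix B gives a polynomial-time implementation for smooth effects in fixed dimension. For linear effects in growing dimension, least squares suffices when $\Lambda=1$, but confounding changes the picture.

**Theorem 5** (A computational price). Fix a rational $\Lambda>1$. Suppose that, in the setting of Section 4.3, a learner achieves $V_1+W\le\epsilon$ for $\mathcal L_d$ with probability at least $2/3$. Suppose also that its training and evaluation take time polynomial in $d$ and $1/\epsilon$. Then DNF formulas are PAC learnable in polynomial time.

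Daniely & Shalev-Shwartz (2016) rule out that conclusion, assuming that random $K$-SAT formulas are hard to refute.

## 6 Conclusion

Simplicity of the causal effect is enough to learn bounds that are valid across individuals in $L_2$ and sharp on average. For every class of effects, the oracle rate is no worse than the unconfounded one, up to a factor of $\sqrt{\log n}$ that cannot be removed. The second stage uses only a bounded pseudo-outcome, so it also applies to other partial identification models that provide one. Our minimax statements take the propensity score and quantiles as given. With estimated nuisances we prove upper bounds, and we do not claim that their nuisance terms are optimal.

## A Results for CATE Lower Bounds

Apply the method to $-Y$ and negate the output. This gives $\hat\tau^-$ with the mirror images of all the guarantees. For a compatible $\tau$, let
$$\nu=\|(\tau-\hat\tau^+)_+\|_1+\|(\hat\tau^--\tau)_+\|_1,$$
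which Theorem 1(a) controls.

The two estimates may cross. Since $P(\hat\tau^--\hat\tau^+)_+\le\nu$, sorting them adds at most $2\nu$ to the mean width and does not increase either violation.

Suppose we treat when the sorted band is positive, withhold treatment when it is negative, and defer otherwise. A wrong recommendation at $x$ forces a violation of at least $|\tau(x)|$. The expected loss from wrong recommendations is therefore at most $\nu$.

## B More Estimation Results

Fix $d$ and a degree $k$, and let $X\in[0,1]^d$. Let $\Pi$ be the set of polynomials of degree at most $k$ with coefficients in $n^{-1}\mathbb Z\cap[-n,n]$, clipped to $[-M,M]$. Then $|\Pi|=n^{O(1)}$.

For each level $0\le j\le J=\lceil\log_2n\rceil$, put in the dictionary every assignment of an element of $\Pi$ to each dyadic cube of side $2^{-j}$. Give it complexity $1+\log(J+1)+2^{jd}\log|\Pi|$. Add the constant $1$ with complexity $1$.

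For $\gamma\le k+1$, Taylor expansion approximates a $\gamma$-Hölder function at level $j$ with error $O(2^{-j\gamma}+1/n)$. Theorem 1(a) thus gives a violation of $O_p((\log n/n)^{\gamma/(2\gamma+d)})+2\|B\|$, without knowledge of $\gamma$.

For a fixed level and type of test, $\pi_i(c)$ is a constant times a product over cubes. Each factor depends only on the polynomial assigned to that cube. The sum defining $S_i$ therefore factors into sums over $\Pi$. Also, $S_i(x,\cdot)$ is piecewise linear with $n^{O(1)}$ knots. Training and evaluation take $n^{O(1)}$ arithmetic operations.

## C Proofs

### C.1 Upper bounds

**Proof of Lemma 1.** Take conditional expectations in Definition 2 and subtract the formula in Result 1. This gives the decomposition with
$$B=(\hat e-e^*)\left[\frac{\hat\rho_+-\rho_+(\cdot;\hat q_+)}{\hat e}+\frac{\hat\rho_--\rho_-(\cdot;\hat q_-)}{1-\hat e}\right],$$
$$\Delta=(1-e^*)\big[\rho_+(\cdot;\hat q_+)-\rho_+(\cdot;q_+^*)\big]+e^*\big[\rho_-(\cdot;q_-^*)-\rho_-(\cdot;\hat q_-)\big].$$
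Both brackets in $\Delta$ are nonnegative by Result 1. With a density, the derivative of $\rho_+$ in $q$ is $(\Lambda-\Lambda^{-1})(F(q\mid x,1)-\alpha)$, where $F$ is the conditional distribution function. This derivative vanishes at $q_+^*$ and is $\Lambda L$-Lipschitz, which gives the quadratic bound. The argument for $\rho_-$ is symmetric. ∎

The next lemma concerns an arbitrary regression function.

**Lemma 2.** Let $M=1$, let $g(x)=\mathbb E[\phi\mid X=x]$, and let $\bar b=n^{-1}\sum_ib_i$. Put $s_f=\sqrt{160(\ell(f)+t)/n}$. With probability at least $1-e^{-t}$, for all $f\in\mathcal D$,
$$\|(f-\bar b)_+\|\le2\|(f-g)_+\|+s_f,\qquad\|(\bar b-f)_+\|\le2\|(g-f)_+\|+s_f,$$
$$|P[f(\bar b-g)]|\le81\,\frac{\ell(f)+t}{\sqrt{n\ell(f)}} .$$

*Proof.* Write $z_i(c)=c(X_i,b_i(X_i))(\phi_i-b_i(X_i))$. Since $|c|\le1/8$, we have $|z_i|\le1/4$, so all weights are positive and summable.

*Step 1: total weight does not grow.* The function $S_i(x,\cdot)$ is continuous and nonincreasing. By the definition of $b_i$, one of three cases holds:

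- $S_i(x,b_i(x))=0$;
- $b_i(x)=1$ and $S_i(x,1)\ge0$;
- $b_i(x)=-1$ and $S_i(x,-1)<0$.

In each case $S_i(x,b_i(x))(y-b_i(x))\le0$ for all $y\in[-1,1]$. Thus $\sum_c\pi_{i+1}(c)\le\sum_c\pi_i(c)\le1$. For every test,
$$\prod_{i\le n}(1+z_i(c))\le1/\pi_1(c).\tag{1}$$

*Step 2: passing to the population.* Let $\mathbb E_{i-1}$ denote expectation given the first $i-1$ observations. Put $m_i(c)=\mathbb E_{i-1}[z_i-2z_i^2]$. For $z\ge-1/2$ we have $(1+z)^{-1}\le1-z+2z^2$. Hence $\mathbb E_{i-1}(1+z_i)^{-1}\le e^{-m_i}$, and
$$\sum_c\pi_1(c)\prod_{i\le n}\frac{e^{m_i(c)}}{1+z_i(c)}$$
has expectation at most one. With probability at least $1-e^{-t}$, it is at most $e^t$.

On that event, (1) gives $\sum_im_i(c)\le t+2\log(1/\pi_1(c))\le5(\ell(f)+t)$ for every test $c$ built from $f$. Write $c_i=c(\cdot,b_i(\cdot))$. Since $\mathbb E_{i-1}z_i=P[c_i(g-b_i)]$ and $\mathbb E_{i-1}z_i^2\le4Pc_i^2$,
$$\frac1n\sum_{i\le n}P\big[c_i(g-b_i)-8c_i^2\big]\le\frac{5(\ell(f)+t)}n.\tag{2}$$

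*Step 3: one-sided tests.* Let $a_i=(f-b_i)_+$ and $v^2=n^{-1}\sum_i\|a_i\|^2$. Pointwise,
$$a_i(g-b_i)=a_i^2-a_i(f-g)\ge a_i^2-a_i(f-g)_+ .$$
Insert $c_i=a_i/16$ in (2), multiply by $32$, and apply Cauchy–Schwarz. This yields $v^2-2v\|(f-g)_+\|\le s_f^2$, so $v\le2\|(f-g)_+\|+s_f$. By convexity, $\|(f-\bar b)_+\|\le v$. The second test gives the second inequality in the same way.

*Step 4: linear tests.* If $\ell(f)\le n$, inserting $c_i=\pm\eta_ff$ in (2) gives
$$|P[f(\bar b-g)]|\le8\eta_f+\frac{5(\ell(f)+t)}{n\eta_f}\le81\,\frac{\ell(f)+t}{\sqrt{n\ell(f)}}.$$
If $\ell(f)>n$, the claim holds because the left side is at most $2$. ∎

**Proof of Theorem 1.** Rescale Lemma 2 by $M$, and recall that $g=\tau^++B+\Delta$.

For (a), the inequalities $\tau\le\tau^+$ and $\Delta\ge0$ give $(f-g)_+\le|f-\tau|+|B|$. Combine this with $(\tau-\hat\tau^+)_+\le|\tau-f|+(f-\hat\tau^+)_+$.

Part (b) follows from the last inequality of the lemma and $|g-\tau^+|\le|B|+\Delta$.

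For (c), the first two inequalities and the triangle inequality in $\mathbb R^2$ give $\|\hat\tau^+-f\|\le2\|f-g\|+\sqrt2Ms_f$. Now use $\|f-g\|\le\|f-\tau^+\|+\|B+\Delta\|$ and add $\|f-\tau^+\|$. ∎

**Proof of Corollary 1.** Let $\epsilon=2\epsilon_n(\mathcal F)$, so that $H(\epsilon)\le n\epsilon^2$. Let $\|\cdot\|_{(m)}$ be the empirical $L_2$ norm on the first $m=\lfloor n/2\rfloor$ covariates. Take a maximal $\epsilon$-separated subset of $\mathcal F$ in this norm, and give its members complexity $1+n\epsilon^2$. Add the constant $1$ with complexity $1$. Run Algorithm 1 on the remaining observations.

Theorem 11.2 of Györfi et al. (2002) implies the following. If a class $\mathcal G$ is bounded by $K$ and its empirical $L_2$ covering numbers are at most $N(\cdot)$, then
$$\Pr\big(\exists h\in\mathcal G:\|h\|>2\|h\|_{(m)}+s\big)\le3N(\sqrt2s/24)\,e^{-ms^2/(288K^2)}.$$
Apply this to $\mathcal G=\mathcal F-\mathcal F$, for which $\log N(2\epsilon)\le2n\epsilon^2$. With probability at least $1-e^{-t}$, every member of $\mathcal F$ is within $O(\epsilon+\sqrt{t/n})$ of the dictionary in $L_2(P_X)$. Apply Theorem 1(a), and Theorem 1(b) with $f=1$. Integrating over $t$ finishes the proof. ∎

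### C.2 Tools for the lower bounds

For a covariate distribution $P_X$ and a function $g$ with $|g|\le1/8$, define $P_g$ as follows. Treatment is a fair coin independent of $X$, and
$$Y\mid X,A=1\sim\operatorname{Bern}\Big(\frac{1/2+2g(X)}{\Lambda+1}\Big),\qquad Y\mid X,A=0\sim\operatorname{Bern}(\alpha/2).$$

**Lemma 3.** Under $P_g$, we have $e^*=1/2$, $q_\pm^*=0$ and $\tau^+=g$. Every $f$ with $g-w\le f\le g$ almost surely is compatible. Moreover,
$$\mathrm{KL}(P_g\,\|\,P_{g'})\le\chi^2(P_g\,\|\,P_{g'})\le7\|g-g'\|^2.$$

*Proof.* We have $\mu_1<1-\alpha$ and $\mu_0<\alpha$, so the quantiles are zero. Hence $\rho_+=\Lambda\mu_1$ and $\rho_-=\mu_0/\Lambda$. The two brackets in Result 1 equal $1/4+g$ and $1/4$, so $\tau^+=g$.

The same calculation gives the sharp lower bound $(1+1/\Lambda)\mu_1/2=(1/4+g)/\Lambda$ for $\mathbb E[Y(1)\mid X]$. Therefore $\tau^-\le(1/4+g)/\Lambda-1/4\le g-w$.

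Finally, $\chi^2=\frac12P\big[(\mu_1-\mu_1')^2/(\mu_1'(1-\mu_1'))\big]$. The bound follows from $1/(4(\Lambda+1))\le\mu_1'\le3/8$. ∎

In particular, the nuisances given to the learner reveal nothing about $g$.

**Lemma 4.** If $\tau^+$ is the maximum of $N$ members of $\mathcal F\cap\mathcal I(P)$, then $\|b-\tau^+\|_1\le W(b)+2NV_1(b)$.

*Proof.* Use $|b-\tau^+|=(b-\tau^+)+2(\tau^+-b)_+$ and $(\max_jf_j-b)_+\le\sum_j(f_j-b)_+$. ∎

### C.3 Proof of Theorem 2

Use the true $e^*$ and $q_\pm^*$, with $\hat\rho_\pm=0$. Then $B=\Delta=0$, and we may take $M=4+6\Lambda$. Corollary 1 gives $\mathcal R_{n,2}\lesssim\epsilon_n$. The same proof, using Theorem 1(c) at $\Lambda=1$, gives $\mathcal R_n^0\lesssim\epsilon_n$.

**(a)** The claim is immediate if $\epsilon_n\le C_0\sqrt{\log n/n}$, where $C_0$ is a large absolute constant. Otherwise we show that $\mathcal R_n^0\gtrsim\epsilon_n/\sqrt{\log n}$. We extract a local packing as in Yang & Barron (1999), then adjust the covariate distribution to its scale.

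Put $\epsilon=\epsilon_n/2$, so that $H(\epsilon)>n\epsilon^2$. For some $Q$, there is a finite $\epsilon$-separated subset of $\mathcal F$ with more than $e^{n\epsilon^2}$ members. Fix any point $x_0$. By the pigeonhole principle, at least a fraction $1/n$ of these members have values at $x_0$ within $1/n$ of one another. Call this subset $G_0$. Then $\log|G_0|\ge n\epsilon^2/2$.

Let $G_k$ be a maximal $2^k\epsilon$-separated subset of $G_{k-1}$ in $L_2(Q)$. For $J=\lceil\log_2n\rceil$ we have $|G_J|=1$. Thus, for some $k\le J$,
$$\log(|G_{k-1}|/|G_k|)\ge m:=n\epsilon^2/(2J).$$
Every member of $G_{k-1}$ is within $2^k\epsilon$ of a member of $G_k$. So some $G\subseteq G_{k-1}$ has $\log|G|\ge m$ and pairwise distances in $[s,4s]$, where $s=2^{k-1}\epsilon\ge\epsilon$.

Set $\vartheta=\epsilon^2/(1000Js^2)\le1$ and $P_X=\vartheta Q+(1-\vartheta)\delta_{x_0}$. Squared distances between members of $G$ in $L_2(P_X)$ lie in $[\vartheta s^2,\,16\vartheta s^2+n^{-2}]$.

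Consider $\{P_g:g\in G\}$ at $\Lambda=1$, where the CATE is $g$. By Lemma 3, the $n$-sample divergences are at most $0.224m+7/n$. For large $C_0$, this is at most $m/2-\log2$. By Fano's inequality, any guess of $g$ errs with average probability at least $1/2$. Hence
$$\mathcal R_n^0\ge\sqrt\vartheta\,s/4\gtrsim\epsilon_n/\sqrt{\log n}.$$

**(b)** Call points $x_1,\dots,x_D$ *$h$-shattered* if there are levels $s_j$ with the following property. For each $\sigma\in\{\pm1\}^D$, some $f\in\mathcal F$ has $\sigma_j(f(x_j)-s_j)\ge h$ for all $j$.

If $\mathcal F$ is convex, its restriction to such points contains the cube $s+[-h,h]^D$. Indeed, the convex hull of the $2^D$ witnesses has a support function at least that of the cube.

Let $P_X$ be uniform on these points, and put $a=\min\{h,\sqrt{D/n}/8\}$. Choose $g_\sigma\in\mathcal F$ with $g_\sigma(x_j)=s_j+a\sigma_j$. Neighboring sign vectors have $n$-sample divergence at most $28na^2/D\le1/2$. Pinsker's inequality and Assouad's lemma give $\max_\sigma\mathbb E\|\hat b-g_\sigma\|_1\ge a/2$. By Lemma 4 with $N=1$, and directly at $\Lambda=1$,
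$$\min\{\mathcal R_{n,2},\mathcal R_n^0\}\gtrsim\min\{h,\sqrt{D/n}\}.\tag{3}$$

Theorem 1 of Mendelson & Vershynin (2003) gives $H(\epsilon)\le C\,D(c\epsilon)\log(2/\epsilon)$ for $0<\epsilon<1$ and any class bounded by one. Here $D(h)$ is the supremum of the sizes of $h$-shattered sets, and $c,C$ are absolute constants.

If $\epsilon_n\le2n^{-1/2}$, the claim follows from $\mathcal R_n^0\lesssim\epsilon_n$. Otherwise take $\epsilon=\epsilon_n/2$, which gives $D(c\epsilon)\gtrsim n\epsilon^2/\log n$. Then (3) yields $\sqrt{\log n}\,\mathcal R_{n,2}\gtrsim\epsilon_n\gtrsim\mathcal R_n^0$.

**(c)** A Hölder ball satisfies the classical entropy bound $H(\epsilon)\lesssim\epsilon^{-d/\gamma}$, so $\epsilon_n\lesssim n^{-\gamma/(2\gamma+d)}$. Disjoint bumps show that $D(h)\gtrsim h^{-d/\gamma}$ for small $h$. Apply (3) with $h\asymp n^{-\gamma/(2\gamma+d)}$. ∎

### C.4 Proof of Theorem 3

Put $\epsilon=\sqrt{\log n/n}$ and $\delta=\epsilon^{(4p-4)/(4p-4+dp)}$, taking limits when $p=\infty$. Then $\delta\ge\epsilon$ and
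$$r:=\epsilon^{2\theta_p}=\delta^{1-2/p}\epsilon^{2/p}=\epsilon^2\delta^{-1-d/2}\ge\epsilon.\tag{4}$$

**Upper bound.** Take as dictionary a $1/n$-net of $\mathcal L_d$ in the uniform norm, together with the constant $1$. Give every element complexity of order $\log n$. Run Algorithm 1 on half of the sample to obtain $b$. By Theorem 1 with $t=\log n$, we have $V_2(b)+W(b)\lesssim\epsilon$ with probability at least $1-1/n$.

On the other half, let $G$ be the set of net points $f$ for which the empirical mean of $(f-b)_+^2$ is at most $C\epsilon^2$. For large $C$, Bernstein's inequality and a union bound give two facts with probability $1-O(1/n)$:

- the nearest net point to each compatible member of $\mathcal L_d$ lies in $G$;
- every $f\in G$ has $\|(f-b)_+\|\lesssim\epsilon$.

The exceptional event contributes $O(1/n)$ to the risk. Let $\psi=\max_{f\in G}f$ and output $b'=\max(b,\psi-\delta)$, or $b$ if $G$ is empty. For compatible $f$, the function $(f-b')_+$ is at most $2\delta$ and has $L_2$ norm $O(\epsilon)$. Interpolation gives $V_p(b')\lesssim\delta^{1-2/p}\epsilon^{2/p}=r$.

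To bound the width, we approximate $\psi$ by few affine functions, following the idea of Dudley (1974). For each $x$, choose $f_x\in G$ with $f_x(x)=\psi(x)$, and let $\beta_x$ be its slope. The points $z_x=x+\beta_x$ lie in a bounded subset of $\mathbb R^d$. Choose a $\sqrt\delta$-net among them, of size $N\lesssim\delta^{-d/2}$. If $z_y$ is a net point within $\sqrt\delta$ of $z_x$, then
$$
\begin{aligned}
\psi(x)-f_y(x)&\le[f_x(x)-f_y(x)]+[f_y(y)-f_x(y)]\\
&=(\beta_x-\beta_y)\cdot(x-y)\le\tfrac14|z_x-z_y|^2\le\delta/4.
\end{aligned}
$$
Call the selected functions $f_1,\dots,f_N$. Since $(a-\delta/2)_+\le a_+^2/(2\delta)$,
$$P(b'-b)\le\sum_{j\le N}P(f_j-b-\delta/2)_+\lesssim N\epsilon^2/\delta\lesssim r.$$
Thus $W(b')\lesssim r$.

**Lower bound.** Let $\kappa=w/(4d)$ and $g_0(x)=\kappa|x|^2$. Choose grid points $x_0,\dots,x_K$ with $\kappa|x_j-x_k|^2\ge\delta$ for $j\ne k$ and $K\asymp\delta^{-d/2}$. Put mass $v=c_0\epsilon^2/\delta^2$ on each of $x_1,\dots,x_K$, and the rest on $x_0$. By (4), $Kv\asymp c_0(\epsilon/\delta)^{2/p}$, which is at most $1/2$ for small $c_0$. Also $Kv\delta\asymp\delta v^{1/p}\asymp r$.

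Draw independent fair bits $\omega_1,\dots,\omega_K$ and set $\omega_0=0$. Sample from $P_g$ with $g(x_j)=g_0(x_j)+\delta\omega_j$. For $\delta\le w/4$, the function
$$f_j(x)=\kappa|x|^2-\kappa|x-x_j|^2+\delta\omega_j$$
belongs to $\mathcal L_d$. It equals $g$ at $x_j$ and lies in $[g-w,g]$ on the support. By Lemma 3, every $f_j$ is compatible.

Fix a learner $b$, and let $E$ be the event
$$V_p(b)+W(b)\le\tfrac1{20}\min\{\delta v^{1/p},Kv\delta\}.$$
It suffices to show that $\Pr(E)\to0$. Define $S=\{j\ge1:b(x_j)<g_0(x_j)+\delta/2\}$.

On $E$, compatibility of $f_j$ gives $b(x_j)\ge g(x_j)-\delta/20$ for all $j\ge1$. Hence $\omega_j=0$ for every $j\in S$. Compatibility of $f_0$ shows that $x_0$ contributes at least $-V_p(b)$ to $P(b-g)$. With $N_0=\#\{j\ge1:\omega_j=0,\ j\notin S\}$, we get
$$W(b)\ge-V_p(b)-Kv\delta/20+N_0v\delta/2.$$
So $N_0\le K/5$ on $E$.

The likelihood factors over the points $x_j$. Given the data, the bits are therefore independent, and the odds of $\omega_j=1$ equal the likelihood ratio $L_j$ at $x_j$. By Lemma 3,
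$$\mathbb E[1/L_j\mid\omega_j=0]\le(1+7v\delta^2)^n\le n^{7c_0}.$$
Since $K$ grows at least as a power of $n$, we may choose $c_0$ so that
$$\Pr(L_j<K^{-1/2}\mid\omega_j=0)\le n^{7c_0}K^{-1/2}\to0.$$

Let $T=\{j\ge1:L_j\ge K^{-1/2}\}$. By the law of large numbers and Markov's inequality, $T$ contains at least $3K/10$ indices with $\omega_j=0$, with probability tending to one. If $E$ also holds, then $|S\cap T|\ge K/10$ and all bits in $S\cap T$ are zero.

But $S\cap T$ is determined by the data and the learner's own randomness. When it has at least $K/10$ elements, the conditional probability that all its bits are zero is at most $(1+K^{-1/2})^{-K/10}\to0$. Therefore $\Pr(E)\to0$.

**The case $\Lambda=1$.** Consider least squares with bounded responses over a bounded, closed, convex subset of a $D$-dimensional linear space. If the set contains the regression function, the mean squared error is $O(D/n)$ under any design (Koltchinskii, 2006). Applied to $\phi$, this gives $\mathcal R_n^0(\mathcal L_d)\lesssim n^{-1/2}$.

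For the last claim, Theorem 1(c) gives $\|b-\tau\|\lesssim\epsilon$ for the first-half estimate $b$ above. Retain the net points within $C\epsilon$ of $b$ in the second-half empirical norm. Output their maximum plus $1/n$, or $b$ if none is retained.

With probability $1-O(1/n)$, the output dominates $\tau$ and every retained $f$ has $\|f-\tau\|\lesssim\epsilon$. Let $(\xi_k)$ be an orthonormal basis of the affine functions in $L_2(P_X)$. Then $|f-\tau|\lesssim\epsilon(\sum_k\xi_k^2)^{1/2}$ almost surely, and so $W\lesssim\epsilon\sqrt{d+1}$. ∎

### C.5 Proofs of Theorems 4 and 5

**Proof of Theorem 4.** Let $X$ be uniform on $m>n$ points. Compare $P_g$ for $g=0$ with the mixture in which $g(x_j)=\sigma_jw/2$ for independent fair signs $\sigma_j$. By Lemma 3, the constant $0$ is compatible in the first case and $-w/2$ is compatible in the second.

With probability at least $1-n^2/m$, no covariate value repeats. On this event the data have the same law in both cases, because $P_g$ is affine in $g$. The signs at unobserved points remain independent and fair.

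Consider an unobserved point where $\hat b=u$. It contributes $(-u)_+/m$ to $\|(0-\hat b)_+\|_1\le V_1$ in the first case. In the mixture, its expected contribution to $\|(\hat b-\tau^+)_+\|_1$ is at least $(u+w/2)_+/(2m)$. For every $u$,
$$(-u)_++\tfrac12(u+w/2)_+\ge w/4.\tag{5}$$
The two risks therefore sum to at least $(1-n^2/m)(1-n/m)w/4$. Letting $m\to\infty$ proves the first claim.

For the second claim, $V_1\ge(-P\hat b)_+$ when $g=0$. In the mixture, some unobserved sign is negative with conditional probability at least $1/2$, and then $\tau^+_{\mathcal F}=-w/2$. Apply (5) with $u=P\hat b$, and again let $m\to\infty$. ∎

**Proof of Theorem 5.** The reduction is in the spirit of the link between reliable learning and DNF in Kalai et al. (2012). Let $\varphi:\{0,1\}^d\to\{0,1\}$ be a DNF with $s$ terms, each having at most $d$ literals. Put $g=(w/d)\varphi$. From a labeled example $(X,\varphi(X))$, we can efficiently simulate a draw from $P_g$.

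For each term $T$, define
$$f_T(x)=\frac wd\big(1-\#\{\text{literals of }T\text{ that are false at }x\}\big).$$
This function extends to a member of $\mathcal L_d$, and $g-w\le f_T\le g$ on $\{0,1\}^d$. The same holds for the zero function. Moreover, $g=\max(0,\max_Tf_T)$.

By Lemmas 3 and 4, an output with $V_1+W\le\epsilon$ satisfies $\|b-g\|_1\le2(s+1)\epsilon$. The classifier $\mathbf 1\{b>w/(2d)\}$ then differs from $\varphi$ with probability at most $4d(s+1)\epsilon/w$. For a target error $\epsilon'$, take $\epsilon=w\epsilon'/(4d(s+1))$. The running time is polynomial in $d$, $s$ and $1/\epsilon'$. The success probability can be amplified by repetition and validation. ∎
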